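\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\xp}{{\bm{x'}}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Sharp variance of the quantum Fisher kernel at every depth and system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum kernel methods fail when the kernel values concentrate exponentially in the number of qubits.
Suzuki, Kawaguchi and Yamamoto showed that their quantum Fisher kernel can escape this problem on alternating layered ansatzs, by bounding the variance of one of its terms from below for a pure product input.
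In this work, we determine that variance up to absolute constants, for all block sizes, depths and numbers of qubits.
For two-qubit blocks in a large system, a term in layer $d$ has variance asymptotic to $(25/16\pi)\,0.5184^{d}/d$, whereas the earlier bound decays as $0.1024^{d}$.
We also give a closed formula for arbitrary inputs, the decay rate as a function of their entropy density, and the optimal bounds over all inputs.
On any regularly connected architecture and for any input, the variance of a term is at least inverse polynomial exactly when its depth is at most logarithmic, and we find the order of the variance of the whole kernel.
Finally, the lower bounds extend to data re-uploading circuits in which the two data points share their parameters.
\end{abstract}

\maketitle

\section*{Introduction}

A quantum kernel compares two data points through the quantum circuits that encode them \cite{havlicek,schuld}.
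The usual choice is the fidelity of the encoded states.
For many circuits its variance over the data is exponentially small in the number $n$ of qubits, so that polynomially many measurements cannot resolve the Gram matrix \cite{huang,thanasilp,SKY}.
This is known as vanishing similarity or exponential concentration.

As a remedy, Suzuki, Kawaguchi and Yamamoto \cite{SKY} introduced the quantum Fisher kernel built from the anti-symmetric logarithmic derivative (ALDQFK).
In the form they analyze, it is
\begin{equation}\label{eq:kernel}
k=\sum_i k_i,\qquad
k_i(\x,\xp)=\tfrac12\Tr\big[\rho_0\{\tilde B_{\x,i},\tilde B_{\xp,i}\}\big],\qquad
\tilde B_{\x,i}=U_{1:i}^\dagger(\x,\bt)\,B_i\,U_{1:i}(\x,\bt).
\end{equation}
Here $\rho_0$ is the initial state, $B_i$ is the Pauli generator of the rotation with angle $\theta_i$, and $U_{1:i}$ is the circuit up to that rotation.
Their main theorem gives $\Var[k_i]\approx2^{-n-1}$ for a global 2-design.
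For the alternating layered ansatz (ALA) \cite{cerezo21} with $m$-qubit 2-design blocks, a parameter in layer $d$ and a pure product state, it gives
\begin{equation}\label{eq:old}
\Var[k_i]\ \ge\ \frac{2^{2md}(2^{md}-1)}{2(2^{2m}-1)^2(2^m+1)^{4(d-1)}}.
\end{equation}
Their supplement has a weaker bound for states that obey two purity inequalities.
These results contain no upper bound for the ALA and do not cover all initial states.
They also concern a single term $k_i$, and they average independently over the circuits of $\x$ and $\xp$.

We know of no later improvement of Eq.~\eqref{eq:old}.
The closest work on kernels is that of Suzuki and Li \cite{SL} on projected kernels, whose lower bound degenerates for highly entangled inputs.
Depth-dependent variance bounds are known for the expectation value of an observable in one circuit \cite{cerezo21,napp,angrisani}, but $k_i$ is an overlap of two evolved operators and behaves differently.
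One special case has been studied in many-body physics.
If $\rho_0$ is maximally mixed, $k_i$ is an infinite-temperature autocorrelation function, and Nahum, Roy, Vijay and Zhou \cite{NRVZ} found the decay rate of its mean square on an infinite chain.

In this work, we replace Eq.~\eqref{eq:old} by matching upper and lower bounds.
They hold at every depth, including depths at which the light cone wraps around the system or reaches its ends, and their constants depend on none of $m$, $d$ and $n$.
We also find how the variance depends on the initial state.
We then treat general architectures, the whole sum $k$, and circuits with shared parameters.

Our starting point is the expansion of second moments in swap operators, which is used in Ref.~\cite{SKY} and is standard for random circuits \cite{NVH,dalzell,napp}.
The counting of non-meeting domain walls follows Refs.~\cite{NVH,CHR}.
The step that leads to sharp bounds is to compare the variance with the squared Euclidean norm of the wall weights, tilted by an amount that the entropy of $\rho_0$ determines.
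A stopping argument then controls all finite-size effects.

\section*{Results}

\subsection*{Motivating example}

Take two-qubit blocks, a pure product state, and a parameter far from the ends of the system.
Theorem~\ref{thm:main}(1) below gives the following values.
\begin{center}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\to\infty$\\ \hline
Bound in Eq.~\eqref{eq:old} & \ $0.1067$\ & \ $0.01365$\ & \ $0.001468$\ & \ $\frac{25}{18}\,(0.1024)^d$\\
Exact variance & $0.1467$ & $0.04085$ & $0.01468$ & \ $\frac{25}{16\pi}\,(0.5184)^d/d$
\end{tabular}
\end{center}
The two differ by a factor of ten in the third layer, and their ratio grows as $(81/16)^d/d$.

\subsection*{Setting and a bound without designs}

A circuit has $L$ layers, each made of blocks that act on disjoint sets of at most $m$ qubits.
The parameter $\theta_i$ lies in a block of layer $d$ with support $S$, and $\tilde W$ is the part of this block up to the gate containing $\theta_i$.
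The light cone $\Lambda$ is obtained from $S$ by passing through layers $d-1,\dots,1$ and adding every block that meets the current set.
It contains the support of $\tilde B_{\x,i}$.
For a set $A$ of qubits, $D_A=2^{|A|}$ is its dimension and $\gamma_A$ is the purity of the marginal of $\rho_0$ on $A$, with $\gamma_\emptyset=1$.
Averages are written $\av{\cdot}$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{absolute} constants only.

We use the model of Ref.~\cite{SKY}, with its independence assumptions made explicit.

\medskip\noindent\textbf{Assumption D.}
The circuits of $\x$ and $\xp$ are independent and identically distributed.
Within each circuit, different blocks are independent, and every block and every partial block $\tilde W$ is a 2-design on the support of the block.
\medskip

Under this assumption $\av{\tilde W^\dagger B_i\tilde W}=0$, so $\av{k_i}=0$.
We write $\V_i=\av{k_i^2}$ for the variance.

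For the ALA, $m$ is even and $n=m\kappa$ with $\kappa\ge2$.
The qubits are grouped into $2\kappa$ \emph{sites} of $m/2$ qubits, placed on a ring or on an open chain.
Blocks act on two adjacent sites, and successive layers use the two pairings in turn.
On the open chain, an unpaired end site may be idle or carry a half-size block.
In both cases $|\Lambda|\le md$.

We first observe that Eq.~\eqref{eq:old} follows from a dimension count, in the spirit of the Welch bound \cite{welch}.
The proof is in Sec.~\ref{sec:prop} of the Supplementary Information (SI).

\begin{prop}\label{prop:welch}
Let $\rho_0$ be any state.
Let $\tilde B_{\x,i}$ and $\tilde B_{\xp,i}$ be independent, identically distributed, and supported in a fixed set $A$.
Then, with no design assumption,
\begin{equation}
\av{k_i^2}\ \ge\ \frac{\gamma_A}{2D_A}.
\end{equation}
For the ALA and a pure product state this gives $\av{k_i^2}\ge2^{-md-1}$, which exceeds the right-hand side of Eq.~\eqref{eq:old} for all $m$ and $d$.
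\end{prop}

The true variance is exponentially larger still, because it is dominated by operators that fill only part of the light cone.

\subsection*{Main results}

Put $Q=2^m$.
For a number $\gamma\in[1/Q,1]$, which plays the role of a purity per block, define
\begin{equation}\label{eq:lambda}
\eta=\sqrt{Q\gamma},\qquad v=\frac{\eta-1}{\eta+1},\qquad
\lambda=\lambda(\gamma)=\left(\frac{\eta+2+\eta^{-1}}{Q+2+Q^{-1}}\right)^{2}.
\end{equation}
For sets of qubits $A,A'$ with symmetric difference $A\triangle A'$, define
\begin{equation}\label{eq:G}
G(A,A')=\frac{D_{A\cap A'}\,\gamma_{A\cup A'}+\gamma_{A\triangle A'}}{2}-\frac{\gamma_A}{D_{A'}}-\frac{\gamma_{A'}}{D_A}+\frac1{D_AD_{A'}}.
\end{equation}
On the open chain, let $n_1$ and $n_2$ be the numbers of qubits to the left and to the right of $S$.
We say that the light cone \emph{fits} if $d\le\kappa$ on the ring, or if $n_1,n_2\ge m(d-1)/2$ on the open chain.
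It then consists of $d$ blocks of the first layer.
We write $I_{\alpha\beta}$ for what remains after removing $\alpha$ of these blocks on the left and $\beta$ on the right.
The following theorem is proved in SI Sec.~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Consider the ALA under Assumption D, with $\theta_i$ in an $m$-qubit block of layer $d$.

$(1)$ If the light cone fits, then for every state $\rho_0$
\begin{equation}\label{eq:exact}
\V_i=\sum_{\substack{\alpha,\beta\ge0\\ \alpha+\beta<d}}\ \sum_{\substack{\alpha',\beta'\ge0\\ \alpha'+\beta'<d}}\mu_{\alpha\beta}\,\mu_{\alpha'\beta'}\,G(I_{\alpha\beta},I_{\alpha'\beta'}),
\qquad
\mu_{\alpha\beta}=\frac{Q+1}{Q-1}\,\frac{Q^{d}}{(Q+1)^{2d}}\,\frac{d-\alpha-\beta}{d}\binom d\alpha\binom d\beta .
\end{equation}
If moreover $\rho_0$ is a product over the first-layer blocks of states with purity $\gamma>1/Q$, then as $d\to\infty$ with $m$ and $\gamma$ fixed,
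\begin{equation}\label{eq:asym}
\V_i=(1+o(1))\,\frac{(\eta-1)^2}{8\pi\eta}\left(\frac{Q+1}{Q-1}\cdot\frac{Q+\eta}{Q-\eta}\right)^{2}\frac{\lambda^d}{d}.
\end{equation}

$(2)$ On the ring, let $d$ and $n$ be arbitrary.
For $\gamma\in[1/Q,1]$ put
\begin{equation}\label{eq:Phi}
\Phi(\gamma)=\frac{v^2+1/d}{1+d/\eta}\,\lambda^{d}+\frac{\gamma^{\kappa}}{2^{n}}.
\end{equation}
Let $K\ge1$, and let $A$ range over the subsets of $\Lambda$ formed by at most two arcs of first-layer blocks, where the whole ring counts as an arc.
Then
\begin{align}
\gamma_A\ge K^{-1}\gamma^{|A|/m}\ \text{ for all such }A\quad&\Longrightarrow\quad \V_i\gtrsim K^{-1}\Phi(\gamma),\label{eq:ringlow}\\
\gamma_A\le K\gamma^{|A|/m}\ \text{ for all such }A\quad&\Longrightarrow\quad \V_i\lesssim K\,\Phi(\gamma).\label{eq:ringup}
\end{align}
In particular, every state satisfies
\begin{equation}\label{eq:all}
\Phi(1/Q)\ \lesssim\ \V_i\ \lesssim\ \Phi(1).
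\end{equation}
The maximally mixed state has $\V_i\asymp\Phi(1/Q)$, and pure product states have $\V_i\asymp\Phi(1)$.

$(3)$ On the open chain, let $d$, $n_1$ and $n_2$ be arbitrary, and let $\rho_0$ be a product of pure states of the sites.
Then
\begin{equation}\label{eq:open}
\V_i\asymp2^{-m}\left(\vartheta+2^{-n_1}\right)\left(\vartheta+2^{-n_2}\right),\qquad
\vartheta=\frac{\lambda(1)^{(d-1)/2}}{\sqrt{1+2^{-m/2}d}}.
\end{equation}
\end{theorem}

We add three remarks.
First, the rate $\lambda(1)$ is larger than the rate in Eq.~\eqref{eq:old} by the factor $(1+2^{-m/2})^4$ per layer.
Parts (2) and (3) also describe the entire passage from this decay to the value $2^{-n}$, which is the order found in Ref.~\cite{SKY} for a global 2-design.
At the end of a long open chain the rate is $\sqrt{\lambda(1)}$.

Second, no initial state causes vanishing similarity at shallow depth.
For $m=2$, Eq.~\eqref{eq:all} reads
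\begin{equation}
\frac{(0.4096)^d}{d^2}+4^{-n}\ \lesssim\ \V_i\ \lesssim\ \frac{(0.5184)^d}{d}+2^{-n}.
\end{equation}
The worst state thus has a better rate than Eq.~\eqref{eq:old} guarantees for product states.
The bound in the supplement of Ref.~\cite{SKY} for its wider class of states has rate $0.0064$.
The rate $\lambda(1/Q)$ of the maximally mixed state agrees with Ref.~\cite{NRVZ}.

Third, part (2) shows that the rate is set by the R\'enyi-2 entropy density of the input in the light cone.
GHZ states and matrix product states of bounded bond dimension satisfy both hypotheses with $\gamma=1$ and bounded $K$, so they have the same order of variance as product states.

\subsection*{General architectures and the whole kernel}

We now allow any arrangement of the blocks and any $m\ge1$.
Following the notion of regular connectivity in Refs.~\cite{dalzell,napp}, we call a circuit \emph{$\tau$-connected} if, for each division of the qubits into two nonempty parts, any $\tau$ consecutive layers contain a block that meets both parts.
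The ALA is 2-connected.
The next two results are proved in SI Sec.~\ref{sec:general}.

\begin{theorem}\label{thm:general}
Let Assumption D hold and let $\rho_0$ be any state.

$(1)$ In every architecture,
\begin{equation}
\V_i\ \ge\ \max\left\{\frac1{3|\Lambda|}\left(\frac{3m}{4^m-1}\right)^{2d},\ \frac{\Tr[\rho_0^2]}{2^{n+1}}\right\}.
\end{equation}
In particular $\V_i\ge\frac13\,[\,9m/(4^m-1)^2\,]^d$.
For each $m\ge2$, the rate $9m/(4^m-1)^2$ is optimal over architectures and states.

$(2)$ In every $\tau$-connected architecture,
\begin{equation}
\V_i\ \le\ 2\,(4/5)^{\lfloor(d-1)/\tau\rfloor}+\frac{4\,\Tr[\rho_0^2]}{2^{n}}.
\end{equation}
\end{theorem}

Hence, for fixed $m$ and $\tau$ and any input, $\V_i\ge1/\mathrm{poly}(n)$ holds if and only if $d=O(\log n)$.
Likewise, $\V_i$ is exponentially small in $n$ if and only if $d=\Omega(n)$.
This covers lattices of any dimension, and also circuits whose light cone contains all qubits at logarithmic depth.

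\begin{cor}\label{cor:sum}
Fix $m$, $\tau$ and $r$.
Consider $\tau$-connected circuits with $n\ge2$ and $L\ge\tau$ that satisfy Assumption D and have between $1$ and $r$ parameters in each block.
Let $\rho_0$ be any state and put $\epsilon_n=L\,2^{-n}\Tr[\rho_0^2]$.
Let $k^{\le j}$ be the part of $k$ that comes from the first $j$ layers.
Then, with constants depending only on $m,\tau,r$,
\begin{equation}\label{eq:sum}
\Var[k]=\Theta\big(n(1+\epsilon_n)\big),\qquad
\frac{\av{(k-k^{\le j})^2}}{\Var[k]}=O\big((4/5)^{j/\tau}+\epsilon_n\big).
\end{equation}
If $\epsilon_n\to0$ as $n\to\infty$, then $k/\sqrt{\Var[k]}$ converges in distribution to a standard Gaussian.
\end{cor}

After division by the number of parameters, the kernel therefore has variance $\Theta(1/(nL^2))$ for all depths $\tau\le L\le2^n$.
This proves the expectation, expressed in Ref.~\cite{SKY}, that the shallow terms protect a deep circuit.

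The corollary also shows a limitation.
For the ALA with known blocks and a pure product input, each term of $k^{\le j}$ involves at most $mj$ qubits.
If $\varepsilon^2\ge\epsilon_n$, we may take $j=O(\log(1/\varepsilon))$.
A classical computer then evaluates a kernel entry in time $n\,\mathrm{poly}(1/\varepsilon)$, with root-mean-square error $O(\varepsilon)\sqrt{\Var[k]}$.
This is an instance of the link between non-concentration and simulability discussed in Ref.~\cite{cerezo23}.

\subsection*{Circuits with shared parameters}

In applications the two circuits use the same $\bt$, and the same data enter every layer, so Assumption D does not hold.
The quantity of interest is then the variance over the data at fixed $\bt$.
We consider the layout used in the simulations of Ref.~\cite{SKY},
\begin{equation}\label{eq:reup}
U(\x,\bt)=V_L(\bt)E_L(\x)\cdots V_1(\bt)E_1(\x),\qquad E_j(\x)=\bigotimes_{a=1}^nE_{j,a}(\x),
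\end{equation}
where each $V_j$ is a layer of blocks and the $E_{j,a}$ are arbitrary single-qubit gates.
Define
\begin{equation}
\chi_a=\frac{|\Tr[E_{d,a}^\dagger(\x)E_{d,a}(\xp)]|^2-1}{3}\in\left[-\tfrac13,1\right],\qquad
\delta_i=1-\max_{a\in S}\av{|\chi_a|}_{\x,\xp}.
\end{equation}
We set $\delta_i=0$ instead if $d=1$ or if some qubit of $S$ belongs to no block of layer $d-1$.

\begin{theorem}\label{thm:shared}
In Eq.~\eqref{eq:reup}, let $\bt$ be random in such a way that the blocks are independent and all blocks and partial blocks are 2-designs.
Let $\x,\xp$ be independent samples from any data distribution, independent of $\bt$.
Then for every state $\rho_0$ and every set $J$ of parameters,
\begin{equation}
\av{\Var_{\x,\xp}\Big[\sum_{i\in J}k_i\Big]}_{\bt}\ \ge\ \sum_{i\in J}\delta_i^2\,\V_i ,
\end{equation}
where $\V_i$ is the variance under Assumption D for the same architecture and state.
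\end{theorem}

The proof is in SI Sec.~\ref{sec:shared}.
Apart from the cases where it is set to zero, $\delta_i$ is positive unless one of the gates $E_{d,a}(\x)$, $a\in S$, is almost surely constant up to a phase.
For rotations about a fixed axis by uniformly distributed angles, $\av{\chi_a^2}=1/3$ and so $\delta_i\ge1-1/\sqrt3$.
The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:general} then carry over with a constant loss.
The upper bounds do not carry over in this generality: Clifford blocks with uniformly random Pauli encodings give $k_i=\pm1$, with variance one, at every depth.

\section*{Conclusion}

We have determined the variance of a term of the ALDQFK on the ALA.
It decays exponentially more slowly than the bound of Ref.~\cite{SKY}, at a rate set by the entropy density of the input, until it reaches a floor that is exponentially small in $n$.
The absence of vanishing similarity at logarithmic depth does not require a product input, a one-dimensional geometry, or independent circuits for the two data points.

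Several questions remain.
Outside one dimension, the rates in our upper and lower bounds differ.
As in Ref.~\cite{SKY}, we have replaced the Fisher information matrix by the identity and omitted the centering of the logarithmic derivative.
Finally, Corollary~\ref{cor:sum} suggests that a quantum advantage for this kernel would need structured circuits, a non-classical input, or a weighting that favors the deeper layers.

\clearpage
\begin{center}\large\textbf{Supplementary Information}\end{center}

\section{Preliminaries}

\subsection{Second moments}

On the real vector space of Hermitian operators, $(H,H')=\frac12\Tr[\rho_0\{H,H'\}]=\mathrm{Re}\,\Tr[\rho_0HH']$ is a positive semidefinite symmetric form.
So is its extension to the tensor square, $(H_1\otimes H_2,H_1'\otimes H_2')=(H_1,H_1')(H_2,H_2')$.
Since $k_i=(\tilde B_{\x,i},\tilde B_{\xp,i})$, Assumption D gives
\begin{equation}\label{eq:MM}
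\V_i=(M,M),\qquad M=\av{\tilde B_{\x,i}\otimes\tilde B_{\x,i}}.
\end{equation}
Let $\Omega$ be the set of all qubits, and let $\mathcal P_A$ be the set of Pauli strings supported in $A$, including $\Id$.
The swap of the two copies of $A$ and its traceless part are
\[
F_A=\frac1{D_A}\sum_{P\in\mathcal P_A}P\otimes P,\qquad T_A=F_A-\frac{\Id\otimes\Id}{D_A}.
\]
Note that $T_\emptyset=0$.
The \emph{twirl} by a random unitary $W$ is the map $X\mapsto\av{W^{\dagger\otimes2}XW^{\otimes2}}$.
The next lemma is standard.

\begin{lemma}\label{lem:twirl}
Let $W$ be a 2-design on a set $S'$ of dimension $D$.
For $P\in\mathcal P_{S'}\setminus\{\Id\}$, its twirl maps $P\otimes P$ to $\frac{D}{D^2-1}T_{S'}$, which is the uniform average of $P'\otimes P'$ over $P'\in\mathcal P_{S'}\setminus\{\Id\}$.
For any set $A$, with $u=D_{A\cap S'}$ and $u'=D_{S'\setminus A}$, it maps
\begin{equation}\label{eq:rule}
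T_A\ \mapsto\ a\,T_{A\setminus S'}+a'\,T_{A\cup S'},\qquad a=\frac{u(u'^2-1)}{D^2-1},\quad a'=\frac{u'(u^2-1)}{D^2-1}.
\end{equation}
The coefficients satisfy $a/u+a'u'=au+a'/u'=1$.
If $u,u'\ge2$, then also $a+a'\le4/5$.
\end{lemma}

\begin{proof}
The twirl of an operator on two copies of $S'$ is the linear combination of $\Id\otimes\Id$ and $F_{S'}$ that has the same traces against these two operators.
For $P\otimes P$ the traces are $0$ and $D$, which gives the first claim.
For $F_{A\cap S'}$ they are $uu'^2$ and $u^2u'$.
Its twirl is therefore $a\,\Id\otimes\Id+a'F_{S'}$ with $aD+a'=u'$ and $a+a'D=u$.
As $D=uu'$, these are the two stated identities, and their solution is the one in Eq.~\eqref{eq:rule}.
Hence $F_A\mapsto aF_{A\setminus S'}+a'F_{A\cup S'}$, and $au+a'/u'=1$ allows us to replace $F$ by $T$.
Finally, $a+a'=(u+u')/(uu'+1)$, which is at most $4/5$ because $(4u-5)(4u'-5)\ge9$.
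\end{proof}

A block \emph{straddles} $A$ if $u,u'\ge2$; otherwise it leaves $T_A$ unchanged.
We apply Lemma~\ref{lem:twirl} to $\tilde W$ and then to the blocks of layers $d-1,\dots,1$.
A \emph{history} starts from the set $S$ with weight $c=D_S/(D_S^2-1)$.
At each straddling block it follows one of the two branches of Eq.~\eqref{eq:rule}, and its weight is multiplied by $a$ or $a'$.
Histories that become empty are discarded.
If $\mu_A\ge0$ is the total weight of the histories that end at $A$, then
\begin{equation}\label{eq:M}
M=\sum_{A\ne\emptyset}\mu_AT_A,\qquad \sum_{A\neq\emptyset}\mu_A\left(D_A-D_A^{-1}\right)=1,\qquad \sum_{A\neq\emptyset}\mu_AD_A\le\frac43 .
\end{equation}
The second relation holds at the start and is preserved by the two identities of Lemma~\ref{lem:twirl}.
The third follows from it because $D_A\ge2$.

The purities in the next lemma also appear in the expansion in the supplement of Ref.~\cite{SKY}.
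We use the traceless operators $T_A$ because every term is then nonnegative for every state.

\begin{lemma}\label{lem:gram}
For every state, $(T_A,T_{A'})=G(A,A')$, and hence
\begin{equation}\label{eq:VG}
\V_i=\sum_{A,A'}\mu_A\mu_{A'}G(A,A').
\end{equation}
Moreover $0\le G(A,A')\le D_{A\cap A'}\gamma_{A\cup A'}$, and $G(A,A)\ge D_A\gamma_A/2$ if $|A|\ge2$.
\end{lemma}

\begin{proof}
For $P\in\mathcal P_A$ and $P'\in\mathcal P_{A'}$ put $z=\Tr[\rho_0PP']$.
Then $(P\otimes P,P'\otimes P')=(\mathrm{Re}\,z)^2=\frac12(|z|^2+\mathrm{Re}\,z^2)$.
Up to a phase, $PP'$ equals each element of $\mathcal P_{A\cup A'}$ exactly $D_{A\cap A'}^2$ times.
Also $\sum_{P\in\mathcal P_A}\Tr[\rho_0P]^2=D_A\gamma_A$ for every set $A$.
Therefore
\[
\frac1{D_AD_{A'}}\sum_{P,P'}|z|^2=D_{A\cap A'}\gamma_{A\cup A'},\qquad
\frac1{D_AD_{A'}}\sum_{P,P'}z^2=\Tr[\rho_0^{\otimes2}F_AF_{A'}]=\gamma_{A\triangle A'} .
\]
This evaluates $(F_A,F_{A'})$, and in particular $(F_A,\Id\otimes\Id)=\gamma_A$.
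Expanding $(T_A,T_{A'})$ gives Eq.~\eqref{eq:G}.

Next, $D_AD_{A'}G(A,A')$ is the sum of $(\mathrm{Re}\,z)^2$ over $P,P'\ne\Id$, so it lies between $0$ and $\sum_{P,P'}|z|^2$.
Finally, $G(A,A)-D_A\gamma_A/2\ge\frac12-2/D_A\ge0$ when $D_A\ge4$.
\end{proof}

\subsection{Histories on the infinite ALA}

Put
\[
q=\sqrt Q\ge2,\qquad w=\frac{q}{q^2+1},\qquad g=\frac{Q+1}{Q-1}\le\frac53,\qquad \zeta=\frac\eta Q\in\left[\frac1Q,\frac12\right].
\]
Then $c=gw^2$ and $\sqrt\lambda=w^2(\eta+2+\eta^{-1})$.
The rate $\lambda$ increases strictly with $\gamma$, and
\begin{equation}\label{eq:lamQ}
\sqrt{\lambda}\le\sqrt{\lambda(1)}=\frac{q(1+q)^2}{(q^2+1)^2}\le\frac{2q}{q^2+1}\le q^{-1/4},\qquad\text{so}\qquad\lambda\le Q^{-1/4}.
\end{equation}
The bound $2q/(q^2+1)\le q^{-1/4}$ is checked directly for $q=2$, and follows from $2/q\le q^{-1/2}$ for $q\ge4$.

Consider an interval made of blocks of one layer.
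Each of its two ends is the midpoint of a block of the preceding layer, and only these two blocks straddle it.
For them $u=u'=q$, so $a=a'=w$.
Thus, in each layer, each end moves one site inward or outward with weight $w$.
The length, counted in blocks, changes by $+1$, $0$, $0$ or $-1$, each time with weight $w^2$.

\begin{lemma}\label{lem:count}
On the infinite line, the histories that end at $I_{\alpha\beta}$ have total weight $\mu_{\alpha\beta}$, as defined in Eq.~\eqref{eq:exact}.
\end{lemma}

\begin{proof}
In such a history, $\alpha$ of the $d-1$ steps of the left end and $\beta$ of those of the right end are inward, and the length stays positive.
We claim that the number of these histories is
\[
N_d(\alpha,\beta)=\binom{d-1}{\alpha}\binom{d-1}{\beta}-\binom{d-1}{\alpha-1}\binom{d-1}{\beta-1}=\frac{d-\alpha-\beta}{d}\binom d\alpha\binom d\beta .
\]
This expression equals $1$ for $d=1$ and $\alpha=\beta=0$.
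It vanishes if $\alpha+\beta=d$ or if an argument is negative.
By Pascal's rule, $N_{d+1}(\alpha,\beta)=\sum_{e,e'\in\{0,1\}}N_d(\alpha-e,\beta-e')$.
The number of histories obeys the same recursion and boundary conditions, which proves the claim.
Each history has weight $cw^{2(d-1)}=gw^{2d}$.
\end{proof}

Write $\ell=d-\alpha-\beta$ and $\ell_+=\max(\ell,0)$.
Let $b$ be the binomial distribution with $d$ trials and success probability $p=1/(1+\eta)$, and let $\sigma^2=dp(1-p)$.
We define the tilted weights
\begin{equation}\label{eq:f}
f(\alpha,\beta)=\mu_{\alpha\beta}\,\eta^{\ell}=g\,\lambda^{d/2}\,\frac{\ell_+}{d}\,b(\alpha)b(\beta),
\end{equation}
with $f=0$ outside the range $\alpha,\beta\ge0$, $\alpha+\beta<d$.

\begin{lemma}\label{lem:f}
The tilted weights satisfy
\[
\|f\|_1\le g\lambda^{d/2},\qquad \sum_{\alpha,\beta}f(\alpha,\beta)\,\zeta^{\ell}\le\frac{g\lambda^{d/2}}{2d},\qquad \|f\|_2^2\asymp\frac{v^2+1/d}{1+d/\eta}\,\lambda^d .
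\]
\end{lemma}

\begin{proof}
The first two bounds follow from $\ell\le d$ and $\ell\,2^{-\ell}\le1/2$.
For the third, note that $|1-p+pe^{it}|^d\le e^{-2\sigma^2t^2/\pi^2}$ for $|t|\le\pi$.
Fourier inversion then gives
\begin{equation}\label{eq:bmax}
b_{\max}:=\max_\alpha b(\alpha)\lesssim\frac1{1+\sigma},\qquad\text{where}\quad(1+\sigma)^2\asymp1+\frac d\eta .
\end{equation}
Let $\mathbb E$ refer to independent $\alpha,\beta$ with law $b$.
Then $\mathbb E\ell=dv\ge0$, and
\[
\mathbb E\ell^2=d^2v^2+\tfrac d2(1-v^2)\asymp d^2v^2+d .
\]
The upper bound on $\|f\|_2^2$ follows from $\sum\ell_+^2b(\alpha)^2b(\beta)^2\le b_{\max}^2\,\mathbb E\ell^2$.

For the lower bound, the fourth central moment of $\ell$ is at most $3(2\sigma^2)^2+2\sigma^2\le2d^2$.
Hence $\mathbb E\ell^4\lesssim(\mathbb E\ell^2)^2$.
Using $\mathbb E\ell\ge0$ and H\"older's inequality, we get
\[
\mathbb E\ell_+\ge\tfrac12\mathbb E|\ell|\ge\frac{(\mathbb E\ell^2)^{3/2}}{2(\mathbb E\ell^4)^{1/2}}\gtrsim(\mathbb E\ell^2)^{1/2}.
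\]
Let $\mathcal B_R$ be the box $|\alpha-dp|,|\beta-dp|\le R\sigma$.
Its complement has probability at most $2/R^2$, so it contributes at most $(2\,\mathbb E\ell^2)^{1/2}/R$ to $\mathbb E\ell_+$.
For a large absolute constant $R$ we thus have $\sum_{\mathcal B_R}\ell_+b(\alpha)b(\beta)\gtrsim(\mathbb E\ell^2)^{1/2}$.
The box contains at most $(2R\sigma+1)^2$ points.
The Cauchy--Schwarz inequality now gives $\sum\ell_+^2b(\alpha)^2b(\beta)^2\gtrsim\mathbb E\ell^2/(1+\sigma)^2$, as required.
\end{proof}

\section{Proof of Proposition \ref{prop:welch}}\label{sec:prop}

Let $|\psi\rangle$ purify the marginal of $\rho_0$ on $A$, using a reference system.
Put $|\phi_\x\rangle=\tilde B_{\x,i}|\psi\rangle$ and $z=\langle\phi_\x|\phi_\xp\rangle$, so that $k_i=\mathrm{Re}\,z$.
The two vectors are independent and identically distributed.
Hence $\av{z^2}$ is the squared norm of the mean of $|\phi_\x\rangle^{\otimes2}$ and is nonnegative.
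Likewise $\av{|z|^2}=\Tr[\omega^2]$, where $\omega$ is the mean of $|\phi_\x\rangle\langle\phi_\x|$.
It follows that $\av{k_i^2}\ge\frac12\Tr[\omega^2]$.

Since $\tilde B_{\x,i}$ is a unitary on $A$, the reference marginal $\omega_{\rm ref}$ equals that of $|\psi\rangle$ and has purity $\gamma_A$.
By the Cauchy--Schwarz inequality,
\[
\gamma_A=\Tr[\omega\,(\Id_A\otimes\omega_{\rm ref})]\le\left(\Tr[\omega^2]\,D_A\gamma_A\right)^{1/2}.
\]
Thus $\Tr[\omega^2]\ge\gamma_A/D_A$, which proves the bound.

For the comparison, take $A=\Lambda$.
The right-hand side of Eq.~\eqref{eq:old} divided by $2^{-md-1}$ is
\[
\frac{Q^{3d}(Q^d-1)}{(Q^2-1)^2(Q+1)^{4(d-1)}}.
\]
For $d=1$ this equals $Q^3/(Q^3+Q^2-Q-1)<1$.
For $d\ge2$ it is less than $Q^8/[(Q^2-1)^2(Q+1)^4]<1$.
\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For a union $A$ of first-layer blocks, write $\ell(A)=|A|/m$.
Since $\eta^2=Q\gamma$ and $\eta\zeta=\gamma$, any two such sets satisfy
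\begin{equation}\label{eq:tilt}
D_{A\cap A'}\,\gamma^{\ell(A\cup A')}=\eta^{\ell(A)+\ell(A')}\,\zeta^{\ell(A\triangle A')}.
\end{equation}

\subsection{Case (1): The light cone fits}

The histories are the same as on the infinite line.
Equation~\eqref{eq:exact} therefore follows from Lemmas~\ref{lem:gram} and~\ref{lem:count}.

Now let $\rho_0$ be a product with block purity $\gamma>1/Q$, so that $v>0$.
In this subsection, constants may depend on $m$ and $\gamma$.
We have $|G(A,A')-\frac12D_{A\cap A'}\gamma_{A\cup A'}|\le1$.
Replacing $G$ by $\frac12D_{A\cap A'}\gamma_{A\cup A'}$ thus changes Eq.~\eqref{eq:exact} by at most
\[
\Big(\sum_{\alpha,\beta}\mu_{\alpha\beta}\Big)^2\le g^2\lambda(1/Q)^d=o(\lambda^d/d),
\]
where we used Lemma~\ref{lem:f} with $\eta=1$.

If $I_{\alpha\beta}$ and $I_{\alpha'\beta'}$ overlap, their symmetric difference has $|\alpha-\alpha'|+|\beta-\beta'|$ blocks.
If they are disjoint, with lengths $\ell$ and $\ell'$, it has $\ell+\ell'\le|\alpha-\alpha'|+|\beta-\beta'|$ blocks.
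Whichever of these two numbers is used as the exponent of $\zeta$ in Eq.~\eqref{eq:tilt}, the disjoint pairs contribute at most $(\sum f\zeta^\ell)^2=O(\lambda^d/d^2)$.
Hence
\begin{equation}\label{eq:conv}
\V_i=\frac12\sum_{j,j'\in\mathbb Z}\zeta^{|j|+|j'|}\,\Gamma(j,j')+o(\lambda^d/d),\qquad
\Gamma(j,j')=\sum_{\alpha,\beta}f(\alpha,\beta)f(\alpha+j,\beta+j').
\end{equation}

Fix $j,j'$.
On the box $\mathcal B_R$ we have $\ell/d\to v$ uniformly.
By the de Moivre--Laplace theorem, $\sigma b(\alpha)-\varphi((\alpha-dp)/\sigma)\to0$ uniformly, where $\varphi$ is the standard normal density.
The part of $\Gamma(j,j')$ outside the box is at most $\|f\bm 1_{\mathcal B_R^c}\|_2\|f\|_2=O(\lambda^d/(dR))$, because $\|f\bm 1_{\mathcal B_R^c}\|_2^2\le2g^2\lambda^db_{\max}^2/R^2$.
Letting $d\to\infty$ and then $R\to\infty$, we obtain
\[
\Gamma(j,j')=(1+o(1))\,\frac{g^2v^2\lambda^d}{\sigma^2}\left(\int\varphi^2\right)^2=(1+o(1))\,\frac{g^2(\eta-1)^2}{4\pi\eta}\,\frac{\lambda^d}{d}.
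\]
For all $j,j'$ we have $\Gamma(j,j')\le\|f\|_2^2=O(\lambda^d/d)$, so dominated convergence applies to Eq.~\eqref{eq:conv}.
Since $\sum_j\zeta^{|j|}=(Q+\eta)/(Q-\eta)$, this gives Eq.~\eqref{eq:asym}.
\qed

\subsection{Case (2): The ring at arbitrary depth}

A history on the ring behaves as on the line until its length reaches $\kappa$.
From then on it stays at $\Omega$ and its weight does not change.
We call an arc \emph{proper} if it is not $\Omega$, and we put $h_A=\mu_A\eta^{\ell(A)}$.

On the line, split $f=f^0+f^1$, where $f^1$ collects the histories whose length reaches $\kappa$ at some time.
For a proper arc $A$, the number $h_A$ is the sum of $f^0(\alpha,\beta)$ over the pairs $(\alpha,\beta)$ that project to $A$.
These pairs share the value of $\alpha+\beta$ and the value of $\alpha$ modulo $\kappa$.
There are therefore at most $\lceil d/\kappa\rceil$ of them, and
\begin{equation}\label{eq:fold}
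\|f^0\|_2^2\ \le\sum_{A\text{ proper}}h_A^2\ \le\ \min\left\{\lceil d/\kappa\rceil\,\|f\|_2^2,\ \|f\|_1^2\right\}.
\end{equation}
Note also that $\zeta^{2\kappa}=\gamma^\kappa/2^n$.
By Lemma~\ref{lem:f}, $\Phi(\gamma)\asymp\|f\|_2^2+\zeta^{2\kappa}$.

\emph{Lower bound.}
Stop each history counted by $f^1$ when its length first reaches $\kappa$.
The stopped histories are exactly those that end at $\Omega$ on the ring, so their total tilted weight is $h_\Omega$.
Each further layer on the line multiplies the total tilted weight by at most $w^2(\eta+2+\eta^{-1})=\sqrt\lambda\le1$.
Hence $\|f^1\|_2\le\|f^1\|_1\le h_\Omega$.
Together with Eq.~\eqref{eq:fold}, this gives
\[
\|f\|_2\le\|f^0\|_2+h_\Omega\le\sqrt2\,\|h\|_2 .
\]
All terms of Eq.~\eqref{eq:VG} are nonnegative.
Keeping the diagonal ones and using the hypothesis of Eq.~\eqref{eq:ringlow}, we find
\[
\V_i\ge\frac12\sum_A\mu_A^2D_A\gamma_A\ge\frac{\|h\|_2^2}{2K}\ge\frac{\|f\|_2^2}{4K}.
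\]
Proposition~\ref{prop:welch} with $A=\Lambda$ also gives $\V_i\ge\zeta^{2\ell(\Lambda)}/(2K)\ge\zeta^{2\kappa}/(2K)$.
These two bounds prove Eq.~\eqref{eq:ringlow}.

\emph{Upper bound.}
By Lemma~\ref{lem:gram}, Eq.~\eqref{eq:tilt} and the hypothesis of Eq.~\eqref{eq:ringup},
\[
\V_i\le K\sum_{A,A'}h_Ah_{A'}\,\zeta^{\ell(A\triangle A')}.
\]
We divide the pairs in this sum into three classes.

(a) Suppose $A\cup A'=\Omega$.
Then $\ell(A\triangle A')=2\kappa-\ell(A)-\ell(A')$.
Since $\eta/\zeta=Q$, Eq.~\eqref{eq:M} shows that these pairs contribute at most $\zeta^{2\kappa}(\sum_A\mu_AD_A)^2\le2\zeta^{2\kappa}$.

(b) Suppose the pair is not in class (a) and $A\cap A'=\emptyset$.
Both arcs are proper.
By Lemma~\ref{lem:f}, these pairs contribute at most $(\sum f\zeta^\ell)^2\le\lambda^d/d^2$.
This is at most $2\Phi(\gamma)$, because $1+d/\eta\le2d$.

(c) In the remaining case, cut the ring at a block outside $A\cup A'$.
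The arcs become overlapping intervals.
Thus $A'$ arises from $A$ by shifting its ends by $j$ and $j'$ blocks, with $\ell(A\triangle A')=|j|+|j'|$.
Using $2h_Ah_{A'}\le h_A^2+h_{A'}^2$ and $\sum_j\zeta^{|j|}\le3$, we see that these pairs contribute at most $9\sum_{A\text{ proper}}h_A^2$.
If $d\le8\kappa$, Eq.~\eqref{eq:fold} bounds this by $72\|f\|_2^2$.
If $d>8\kappa$, it bounds it by $9g^2\lambda^d$, and Eq.~\eqref{eq:lamQ} gives $\lambda^d\le Q^{-2\kappa}\le\zeta^{2\kappa}$.

Adding the three classes proves Eq.~\eqref{eq:ringup}.
Every state satisfies $Q^{-\ell(A)}\le\gamma_A\le1$, with equality on the left for the maximally mixed state and on the right for pure product states.
This gives Eq.~\eqref{eq:all} and its optimality.
\qed

\subsection{Case (3): The open chain at arbitrary depth}

Here $\lambda=\lambda(1)$, and we put $t=d-1$.
An end of the interval moves as before until it reaches the end of the chain.
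It then stays there, with weight one per layer.
Half-size blocks never straddle a union of sites.
The two ends interact only through the rule that a history is discarded when they meet.

\emph{One end.}
Let $s$ be the number of sites between $S$ and the boundary on the side under consideration.
The outward displacement $X$ starts at $0$ and makes $t$ steps $\pm1$, each of weight $w$, except that it is stopped on reaching $s$.
Let $\nu(X)$ be the total weight of the paths that end at $X$.
Let $\nu^+(X)$ be the weight of those among them that never become negative.
Put $y(X)=\nu(X)q^{X/2}$ and $y^+(X)=\nu^+(X)q^{X/2}$.
We claim that
\begin{equation}\label{eq:oneend}
\|\nu\|_1^2+\|y\|_2^2\ \lesssim\ \vartheta+q^{-s}\ \lesssim\ \|y^+\|_2^2 .
\end{equation}

We use two probabilistic interpretations.
Since $wq+w/q=1$, the function $\nu(X)q^X$ is the law of a stopped walk with outward probability $Q/(Q+1)$.
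In particular, $\nu(s)\le q^{-s}$.
Next, let $y_\infty$ and $y^+_\infty$ denote the functions $y$ and $y^+$ for $s=\infty$.
Since $w(q^{1/2}+q^{-1/2})=\lambda^{1/4}$, the function $\lambda^{-t/4}y_\infty$ is the law of a walk with outward probability $q/(q+1)$.
The number of inward steps of this second walk is binomial, and its standard deviation $\sigma_t$ satisfies $1+\sigma_t\asymp\sqrt{1+d/q}$.
By the gambler's ruin formula, the two walks stay nonnegative with probability at least $1-1/Q\ge3/4$ and $1-1/q\ge1/2$, respectively.

For $X<s$ we have $y(X)\le y_\infty(X)$, and $y(s)^2\le q^{-s}$.
The bound on binomial probabilities in Eq.~\eqref{eq:bmax} thus gives $\|y\|_2^2\lesssim\vartheta+q^{-s}$.
Also $\|\nu\|_1\le(2w)^t+q^{-s}$, where
\[
(2w)^{2t}=\lambda^{t/2}\left(\frac{4q}{(1+q)^2}\right)^t\le\lambda^{t/2}\left(\frac89\right)^t\lesssim\vartheta .
\]
This proves the first inequality in Eq.~\eqref{eq:oneend}.

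For the second inequality, the first walk and the Cauchy--Schwarz inequality give
\[
\frac34\le\sum_{X\le s}y^+(X)\,q^{X/2}\le\|y^+\|_2\,(2q^s)^{1/2},
\]
so $\|y^+\|_2^2\gtrsim q^{-s}$.
By Chebyshev's inequality, with probability at least $1/4$ the second walk both stays nonnegative and has its number of inward steps within $2\sigma_t$ of the mean.
This event allows at most $4\sigma_t+1$ endpoints, and so
\[
\|y_\infty^+\|_2^2\ge\frac{\lambda^{t/2}}{16(4\sigma_t+1)}\gtrsim\vartheta .
\]
We now repeat the stopping argument of Case (2).
The paths counted by $y^+_\infty$ that reach $s$ have total tilted weight at most $y^+(s)$, because each later step contributes a factor at most $\lambda^{1/4}\le1$.
The other paths are counted by $y^+(X)$ with $X<s$.
Hence $\|y^+_\infty\|_2\le\sqrt2\,\|y^+\|_2$, and Eq.~\eqref{eq:oneend} follows.

\emph{Two ends.}
Use the subscripts $1$ and $2$ for the two sides, so that $q^{-s_j}=2^{-n_j}$.
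The interval $A$ with displacements $X,Y$ has $2+X+Y$ sites.
Two paths that stay nonnegative never meet, so
\[
c\,\nu_1^+(X)\,\nu_2^+(Y)\le\mu_A\le c\,\nu_1(X)\,\nu_2(Y).
\]
All relevant purities equal one.
The diagonal terms of Eq.~\eqref{eq:VG} give
\[
\V_i\ge\tfrac12c^2Q\,\|y_1^+\|_2^2\,\|y_2^+\|_2^2 .
\]
For the upper bound, use
\[
G(A,A')\le D_{A\cap A'}\le1+Q\,q^{\min(X,X')}q^{\min(Y,Y')}
\]
and
\[
\sum_{X,X'}\nu(X)\nu(X')q^{\min(X,X')}=\sum_{X,X'}y(X)y(X')q^{-|X-X'|/2}\le6\|y\|_2^2 .
\]
These give
\[
\V_i\le c^2\,\|\nu_1\|_1^2\,\|\nu_2\|_1^2+36\,c^2Q\,\|y_1\|_2^2\,\|y_2\|_2^2 .
\]
Since $c^2Q\asymp2^{-m}$, Eq.~\eqref{eq:oneend} turns the two bounds into Eq.~\eqref{eq:open}.
\qed

\section{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:sum}}\label{sec:general}

\subsection{Case (1): The lower bound}

The bound $\Tr[\rho_0^2]/2^{n+1}$ is Proposition~\ref{prop:welch} with $A=\Omega$.

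By Lemma~\ref{lem:twirl}, $M=\sum_P\pi(P)\,P\otimes P$, where $\pi$ is the final law of the usual Markov chain on Pauli strings \cite{HL}.
The chain starts at $B_i$.
Each block on which the string is nontrivial replaces that part of the string by a uniformly random nontrivial one.
Since $(P,P)=1$, Eq.~\eqref{eq:MM} gives
\begin{equation}\label{eq:coll}
\V_i=\sum_{P,P'}\pi(P)\pi(P')\,(P,P')^2\ \ge\ \sum_P\pi(P)^2,
\end{equation}
with equality for the maximally mixed state.

We follow the strings of weight one, as Ref.~\cite{angrisani} does for expectation values.
A block on $j\le m$ qubits returns such a string with probability $3j/(4^j-1)\ge3m/(4^m-1)$.
Hence the strings of weight one carry total mass at least $[3m/(4^m-1)]^d$.
At most $3|\Lambda|$ of them can occur, so the Cauchy--Schwarz inequality gives the stated bound.
The uniform version follows from $|\Lambda|\le m^d$.

For optimality, take the maximally mixed state and a tree-shaped light cone.
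In each earlier layer, every qubit already in the cone shares its block with $m-1$ new qubits.
Let $z_d=\sum_P\pi(P)^2$ for the tree of depth $d$, and let $z_0=1/3$.
After the twirl by $\tilde W$, the string has a given nonempty support $A\subseteq S$ with probability $3^{|A|}/(4^m-1)$.
The $m$ subtrees then evolve independently, and the final string is nontrivial exactly on the subtrees indexed by $A$.
Therefore
\[
z_d=\frac{(1+9z_{d-1})^m-1}{(4^m-1)^2}.
\]
The ratio $z_d/z_{d-1}$ is an increasing function of $z_{d-1}$, and $z_1/z_0=3/(4^m-1)\le1/5$.
By induction, $z_d\le5^{-d}$.
For fixed $m$, the ratio is thus $9m(4^m-1)^{-2}(1+O(5^{-d}))$.
The product of the correction factors converges, so $\V_i=z_d=O([9m/(4^m-1)^2]^d)$.
\qed

\subsection{Case (2): The upper bound}

Put $j=\lfloor(d-1)/\tau\rfloor$.
A history that ends at a set other than $\emptyset$ and $\Omega$ avoids both of them throughout.
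In each group of $\tau$ consecutive layers it meets a straddling block: otherwise its set would stay constant and contradict $\tau$-connectivity.
It therefore meets at least $j$ such blocks.

Dividing $a$ and $a'$ by $a+a'\le4/5$ at each straddling block defines a probability distribution on the histories, including the discarded ones.
This is the counting argument of Refs.~\cite{dalzell,napp}, and it shows that
\[
\sum_{A\ne\emptyset,\Omega}\mu_A\le c\,(4/5)^j\le\tfrac23(4/5)^j .
\]
We now apply the triangle inequality to $M=\sum\mu_AT_A$, and then use Lemma~\ref{lem:gram}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:M}:
\begin{align*}
\sqrt{\V_i}\le\sum_A\mu_A\sqrt{D_A\gamma_A}
&\le\Big(\sum_{A\ne\emptyset,\Omega}\mu_A\Big)^{1/2}\Big(\sum_{A}\mu_AD_A\Big)^{1/2}+\mu_\Omega\sqrt{D_\Omega\gamma_\Omega}\\
&\le\sqrt{\tfrac89(4/5)^j}+\tfrac43\sqrt{2^{-n}\Tr[\rho_0^2]} .
\end{align*}
Squaring gives the claim.
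\qed

\subsection{The whole kernel}

Let $\theta_i$ and $\theta_{i'}$ lie in different blocks, with the layer of $\theta_{i'}$ not before that of $\theta_i$.
Then $k_i$ does not depend on the block of $\theta_{i'}$, while the average of $k_{i'}$ over that block is zero.
Hence $\av{k_ik_{i'}}=0$.

If the two parameters lie in the same block, put $M'=\av{\tilde B_{\x,i}\otimes\tilde B_{\x,i'}}$.
Then $\av{k_ik_{i'}}=(M',M')\ge0$, and $\av{k_ik_{i'}}\le(\V_i+\V_{i'})/2$.
For every set $J$ of parameters we thus have
\[
\sum_{i\in J}\V_i\ \le\ \Var\Big[\sum_{i\in J}k_i\Big]\ \le\ r\sum_{i\in J}\V_i .
\]
A layer has at most $n$ blocks, and any $\tau$ consecutive layers have at least $n/m$.
Apply the first lower bound of Theorem~\ref{thm:general} to the first $\tau$ layers, and the second to all layers.
This gives $\Var[k]=\Omega(n(1+\epsilon_n))$.
Summing the upper bound of Theorem~\ref{thm:general} over the layers $d>j$ gives $\av{(k-k^{\le j})^2}=O(n((4/5)^{j/\tau}+\epsilon_n))$.
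This includes the case $j=0$, so Eq.~\eqref{eq:sum} follows.

For the limit law, we use the following special case of Janson's theorem \cite{janson}.
If $N$ uniformly bounded random variables have a dependency graph of bounded degree, and their sum has variance $\Omega(N)$, then the standardized sum tends to a standard Gaussian as $N\to\infty$.

Fix $j\ge\tau$.
The sum $k^{\le j}$ has $\Theta(n)$ terms, each bounded by one, and its variance is $\Theta(n)$.
Join two terms when their light cones share a block.
This is a dependency graph, since different blocks are independent.
Its degree is bounded in terms of $m$, $r$ and $j$, since forward and backward light cones within $j$ layers contain at most $m^j$ qubits.
Thus the standardized $k^{\le j}$ is asymptotically Gaussian.
By Eq.~\eqref{eq:sum}, its $L^2$ distance from the standardized $k$ tends to zero when we let $n\to\infty$ and then $j\to\infty$.
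This proves the last claim.
\qed

\section{Proof of Theorem \ref{thm:shared}}\label{sec:shared}

Write $X\succeq0$ if $X$ is a nonnegative combination of tensors $H\otimes H$ with $H$ Hermitian.
If $X,Y\succeq0$, then $(X,Y)\ge0$.
Consequently $X\succeq Y\succeq0$ implies $(X,X)\ge(Y,Y)$.

\emph{Reduction to a second moment.}
Fix $\bt$ and write $\tilde B_{\x,i}=\bar B_i+\Delta_{\x,i}$, where $\bar B_i$ is the mean over the data.
The Hoeffding decomposition \cite{hoeffding} of the kernel is
\[
\sum_{i\in J}k_i=\sum_{i\in J}(\bar B_i,\bar B_i)+\sum_{i\in J}(\Delta_{\x,i},\bar B_i)+\sum_{i\in J}(\bar B_i,\Delta_{\xp,i})+\sum_{i\in J}(\Delta_{\x,i},\Delta_{\xp,i}).
\]
The last three sums have mean zero and are uncorrelated.
With $C_{ii'}=\av{\Delta_{\x,i}\otimes\Delta_{\x,i'}}_\x$, the last sum alone gives
\[
\Var_{\x,\xp}\Big[\sum_{i\in J}k_i\Big]\ge\sum_{i,i'\in J}(C_{ii'},C_{ii'})\ge\sum_{i\in J}(C_{ii},C_{ii}).
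\]
By convexity, the average of $(C_{ii},C_{ii})$ over $\bt$ is at least $(\bar C,\bar C)$, where
\[
\bar C=\av{C_{ii}}_\bt=\tfrac12\av{(\tilde B_{\x,i}-\tilde B_{\xp,i})^{\otimes2}}_{\bt,\x,\xp}.
\]
It suffices to show that $\bar C\succeq\delta_iM$, with $M$ as in Eq.~\eqref{eq:M}.
We may assume that $d\ge2$ and that the blocks of layer $d-1$ cover $S$, since otherwise $\delta_i=0$.

\emph{Averaging over the parameters.}
Fix $\x$ and $\xp$.
Let $\mathcal U_\x(H)=U_{<d}^\dagger HU_{<d}$, where $U_{<d}=V_{d-1}E_{d-1}(\x)\cdots V_1E_1(\x)$.
Then
\[
\tilde B_{\x,i}=\mathcal U_\x\big(E_d^\dagger(\x)\,\tilde W^\dagger B_i\tilde W\,E_d(\x)\big).
\]
Let $\mathbb E_P$ be the uniform average over $\mathcal P_S\setminus\{\Id\}$.
The twirl by $\tilde W$ turns $B_i\otimes B_i$ into $\mathbb E_P\,P\otimes P$.
The two copies are then conjugated by $E_d(\x)$ and $E_d(\xp)$, and after that both are conjugated by the same layer $V_{d-1}$.
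The blocks of this layer are 2-designs covering $S$.
Its twirl is therefore unchanged if we first apply independent single-qubit Haar twirls on $S$.

A single-qubit twirl maps $H\otimes H'$, for traceless $H$ and $H'$, to $\frac16\Tr[HH']\sum_\varsigma\varsigma\otimes\varsigma$, where $\varsigma$ runs over the three Pauli matrices.
For single-qubit unitaries $E,E'$ we have $\sum_\varsigma\Tr[E^\dagger\varsigma EE'^\dagger\varsigma E']=2|\Tr[E^\dagger E']|^2-2$.
Hence the encoding on qubit $a$, followed by this twirl, multiplies $\sum_\varsigma\varsigma\otimes\varsigma$ by $\chi_a$.
The sum of $P\otimes P$ over the strings with a given support factorizes over the qubits.
With $\chi_P=\prod_{a\in\mathrm{supp}P}\chi_a$, we conclude that
\begin{equation}\label{eq:cross}
\av{\tilde B_{\x,i}\otimes\tilde B_{\xp,i}}_\bt=\mathbb E_P\,\chi_P\av{\mathcal U_\x(P)\otimes\mathcal U_\xp(P)}_\bt .
\end{equation}
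The factor $\chi_P$ is symmetric in $\x,\xp$ and equals one when $\x=\xp$.

Next, $M_P=\av{\mathcal U_\x(P)^{\otimes2}}_\bt\succeq0$ does not depend on $\x$.
Indeed, the twirl by $V_{d-1}$ maps $P\otimes P$ into the span of the swaps $F_A$.
The remaining twirls preserve this span, and each $F_A$ commutes with $E_j(\x)^{\otimes2}$.
The encodings can therefore be deleted, which also shows that $\mathbb E_PM_P=M$.

For Hermitian $H,H'$ and $|\chi|\le1$,
\[
H^{\otimes2}+H'^{\otimes2}-\chi\,(H\otimes H'+H'\otimes H)
=(1-|\chi|)\big(H^{\otimes2}+H'^{\otimes2}\big)+|\chi|\big(H-\mathrm{sgn}(\chi)H'\big)^{\otimes2}.
\]
We expand $\bar C$ into four terms, apply Eq.~\eqref{eq:cross} to each, and use this identity with $H=\mathcal U_\x(P)$ and $H'=\mathcal U_\xp(P)$.
The result is
\[
\bar C\ \succeq\ \mathbb E_P\left(1-\av{|\chi_P|}_{\x,\xp}\right)M_P\ \succeq\ \delta_iM ,
\]
where the last step uses $|\chi_P|\le|\chi_a|$ for any $a$ in the support of $P$.
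Hence $(\bar C,\bar C)\ge\delta_i^2(M,M)=\delta_i^2\V_i$, and summing over $i\in J$ completes the proof.
\qed

\end{document}
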